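# Exact Inertial Tolerances for Weak Convergence of Extragradient Methods for Split Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Petrot and Khonchaliew proved weak convergence of an inertial extragradient method for split pseudomonotone equilibrium problems when $0\le\theta_k\le\alpha<1$ and the inertial terms are bounded by summable tolerances $\epsilon_k$. We allow $\theta_k\in[-1/\tau_k,(\tau_{k-1}-1)/\tau_k]$, where $\tau_k\ge1$ is nondecreasing, has bounded increments and is not identically $1$. This includes the FISTA coefficients. For nonincreasing tolerances, we prove that weak convergence holds for all consistent problems with weakly upper semicontinuous, pseudomonotone, Lipschitz-type bifunctions, and for all admissible parameters, if and only if $\sum_k\tau_k\epsilon_k^2<\infty$. Necessity is shown by a monotone problem in $\mathbb R^3$. We also classify the constant ranges $\theta_k\in[-\beta,\alpha]$ with $\alpha>0$ and $\beta\ge0$, for nonincreasing tolerances with $\epsilon_{k+1}/\epsilon_k\to1$. The exact condition is $\sum_k\epsilon_k^2<\infty$ when $\alpha<1$ and $\alpha+\beta\le1$, and $\sum_k\epsilon_k<\infty$ otherwise.

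**Keywords:** split equilibrium problems; pseudomonotone bifunction; extragradient method; inertial method; Nesterov extrapolation

**MSC:** 47J25; 65K15; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. The equilibrium problem [1] asks for $x^*\in C$ with
$$f(x^*,y)\ge0,\quad\forall y\in C.$$
We write $EP(f,C)$ for its solution set. For pseudomonotone Lipschitz-type bifunctions, Tran et al. [2] solved this problem by an extragradient method.

Inertial methods [3,4] start each iteration from $w_k=x_k+\theta_k(x_k-x_{k-1})$ instead of $x_k$. Vinh and Muu [5] combined the two techniques. A common way of selecting the inertial coefficient is the rule
$$0\le\theta_k\le\alpha<1,\qquad\theta_k\|x_k-x_{k-1}\|\le\epsilon_k,\qquad\sum_k\epsilon_k<\infty.\tag{1}$$
We call $\alpha$ the *cap* and $\epsilon_k$ the *tolerance*.

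The split equilibrium problem [6,7] couples two equilibrium problems through a bounded linear operator $A:H_1\to H_2$:
$$\text{find } x^*\in\Omega:=EP(f,C)\cap A^{-1}(EP(g,Q)).\tag{2}$$
Kim and Dinh [8] gave an extragradient method for (2). Suantai, Petrot and Khonchaliew [9, Theorem 1] added inertia and proved weak convergence under (1). Adaptive step sizes and additional fixed point constraints have since been studied, for instance in [10,11].

Under (1), the inertial terms are summable errors in a Fejér monotone iteration, so their direction plays no role. Two other approaches do use the direction.

The first assumes $\sum_k\theta_k\|x_k-x_{k-1}\|^2<\infty$ with $0\le\theta_k\le\alpha<1$, as in Alvarez and Attouch [3] and Moudafi [4]. Combettes and Glaudin [12] and Attouch and Cabot [13] use weighted conditions of this type, which allow $\theta_k\to1$. These sufficient conditions are the results closest to ours. After a step much longer than $\epsilon_k$, enforcing them restricts $\theta_k$ more severely than a tolerance does, since they involve the square of the step length.

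The second approach dispenses with summability but couples the inertia to a relaxation parameter; see [14–16]. It does not cover the whole parameter range of [9].

In this paper, we determine exactly which nonincreasing tolerances guarantee weak convergence of the method of [9], for constant caps and for caps that tend to $1$. Let $\{\tau_k\}$ be as in the abstract.

- If $-1/\tau_k\le\theta_k\le(\tau_{k-1}-1)/\tau_k$, then $\sum_k\tau_k\epsilon_k^2<\infty$ is sufficient (Theorem 1). The tolerances need not be monotone when $\{\tau_k\}$ is bounded.
- For nonincreasing tolerances this condition is also necessary, even for monotone problems in $\mathbb R^3$ and $\theta_k\ge0$ (Theorem 2). For a constant cap in $(1/3,1)$, divergence occurs with any prescribed constant step sizes and the largest permitted $\theta_k$ (Theorem 3).
- For a constant cap $\alpha\in(0,1)$, Theorem 1 allows $\theta_k\in[\alpha-1,\alpha]$. If the lower end is decreased by any amount, summability becomes necessary again, for nonincreasing tolerances with $\epsilon_{k+1}/\epsilon_k\to1$ (Theorem 4).

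For a constant cap and $\theta_k\ge0$, the sufficiency statement is a modest extension of the argument of [3]. The main contributions are the criterion for caps tending to $1$, the range of negative coefficients, and the converse theorems. We know of no earlier necessary and sufficient condition of this kind for weak convergence.

Section 2 collects the assumptions and auxiliary facts. Section 3 contains the algorithm and the four theorems. Section 4 applies them to specific parameter choices.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_C$ for the metric projection, and $t^+=\max\{t,0\}$.

**Definition 1.** A bifunction $f:H\times H\to\mathbb R$ is

(i) *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$;

(iii) *Lipschitz-type continuous* with constants $c_1,c_2>0$ if
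$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in H.$$

**Assumption 1.** For each $y\in C$, $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.

**Assumption 2.** For each $x\in H$, $f(x,\cdot)$ is convex and lower semicontinuous on $C$.

**Assumption 3.** $f$ is pseudomonotone on $C$, and $f(x,x)=0$ for $x\in C$.

**Assumption 4.** $f$ is Lipschitz-type continuous.

**Remark 1.** Assumption 1 is weaker than the joint weak continuity required in [9]. Assumption 2 is stated for $x\in H$ because the subproblems, here and in [9], use first arguments outside $C$. All the counterexamples below also satisfy the assumptions of [9].

**Lemma 1** ([17]). *Let $h$ be convex and lower semicontinuous on $C$, and let $w\in H$. Then $h+\frac12\|\cdot-w\|^2$ has a unique minimizer $z$ on $C$, and $h(q)-h(z)\ge\langle w-z,q-z\rangle$ for all $q\in C$.*

**Lemma 2** ([18]). *Let $S\subset H$ be nonempty. If $\lim_k\|x_k-p\|$ exists for each $p\in S$, and every weak sequential cluster point of $\{x_k\}$ lies in $S$, then $\{x_k\}$ converges weakly to a point of $S$.*

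**Lemma 3** ([19]). *If $a_k,b_k\ge0$, $a_{k+1}\le a_k+b_k$ for all large $k$, and $\sum_kb_k<\infty$, then $\{a_k\}$ converges.*

Throughout, $\{\tau_k\}_{k\ge0}$ is a sequence, not identically $1$, such that for some $D\ge0$,
$$1\le\tau_k\le\tau_{k+1}\le\tau_k+D.\tag{3}$$
Following the parametrization of FISTA [20], put $\alpha_k=(\tau_{k-1}-1)/\tau_k\in[0,1)$. Then $\alpha_k\to1-1/\sup_j\tau_j>0$. Hence there is $\alpha_*\in(0,1)$ such that
$$\alpha_k\ge\alpha_*\ \text{ for all large }k,\qquad 1-\alpha_k\le\frac{D+1}{\tau_k}\ \text{ for all }k\ge1.\tag{4}$$
A constant cap $\alpha\in(0,1)$ corresponds to $\tau_k=1/(1-\alpha)$.

**Lemma 4.** *Let $\epsilon_k\ge0$ and $\sum_k\tau_k\epsilon_k^2<\infty$. Suppose that $\{\tau_k\}$ is bounded or $\{\epsilon_k\}$ is nonincreasing. Put*
$$B_k=\tau_k^2\epsilon_k^2,\qquad b_k=\big(B_{k+1}-(1-1/\tau_k)B_k\big)^+.$$
*Then $\sum_kb_k<\infty$ and $B_k\to0$.*

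**Proof.** If $\{\tau_k\}$ is bounded, then $\sum_kB_k<\infty$ and $b_k\le B_{k+1}$. If $\{\epsilon_k\}$ is nonincreasing, then
$$b_k\le(\tau_{k+1}^2-\tau_k^2+\tau_k)\epsilon_k^2\le(D+1)^2\tau_k\epsilon_k^2.$$
Since $B_{k+1}\le B_k+b_k$, the sequence $\{B_k\}$ converges by Lemma 3. Its limit is $0$, because $\sum_kB_k/\tau_k<\infty$ while $\sum_k1/\tau_k=\infty$ by (3). □

## 3. Main Results

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets. We assume that $(f,C)$ and $(g,Q)$ satisfy Assumptions 1–4, with constants $c_1,c_2$ and $d_1,d_2$, respectively. We write $\Delta_k=x_k-x_{k-1}$.

### 3.1. Inertial Extragradient Method

Steps 2–4 below are those of [9, Algorithm 1]. Only the choice of parameters is more general.

---

**Algorithm 1: Inertial Extragradient Method**

**Initialization.** Choose intervals $J_k$ containing $0$, tolerances $\epsilon_k\ge0$, and $x_0,x_1\in C$. Set $k=1$.

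**Step 1.** Choose $\theta_k\in J_k$ with $|\theta_k|\|\Delta_k\|\le\epsilon_k$, and put $w_k=x_k+\theta_k\Delta_k$.

**Step 2.** Compute
$$y_k=\arg\min_{y\in C}\Big\{\lambda_kf(w_k,y)+\tfrac12\|y-w_k\|^2\Big\},\qquad z_k=\arg\min_{y\in C}\Big\{\lambda_kf(y_k,y)+\tfrac12\|y-w_k\|^2\Big\}.$$

**Step 3.** Compute
$$u_k=\arg\min_{u\in Q}\Big\{\mu_kg(Az_k,u)+\tfrac12\|u-Az_k\|^2\Big\},\qquad v_k=\arg\min_{u\in Q}\Big\{\mu_kg(u_k,u)+\tfrac12\|u-Az_k\|^2\Big\}.$$

**Step 4.** Put $x_{k+1}=P_C\big(z_k+\eta_kA^*(v_k-Az_k)\big)$, increase $k$ by one, and return to Step 1.

---

We call the step sizes *admissible* if $\lambda_k,\mu_k,\eta_k$ have positive infima, $\sup_k\eta_k<\infty$, and there is $\nu\in(0,1)$ such that, for all large $k$,
$$\begin{aligned}
2\lambda_k[f(w_k,z_k)-f(w_k,y_k)-f(y_k,z_k)]&\le\nu(\|w_k-y_k\|^2+\|y_k-z_k\|^2),\\
2\mu_k[g(Az_k,v_k)-g(Az_k,u_k)-g(u_k,v_k)]&\le\nu(\|Az_k-u_k\|^2+\|u_k-v_k\|^2),\\
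\eta_k\|A^*(v_k-Az_k)\|^2&\le\|v_k-Az_k\|^2.
\end{aligned}\tag{5}$$

**Remark 2.** In [9], $\eta_k=\eta\in(0,1/\|A\|^2)$, while $\lambda_k$ and $\mu_k$ stay in compact subsets of $(0,1/(2\max\{c_1,c_2\}))$ and $(0,1/(2\max\{d_1,d_2\}))$, respectively. We call such step sizes *standard*. They are admissible by Assumption 4.

The usual adaptive rules (cf. [21,22]), which need neither the Lipschitz-type constants nor $\|A\|$, are also admissible. Fix $\nu_0\in(0,1)$ and $\lambda_1>0$, and let $\mathcal L_k$ be the bracket in the first line of (5). Put
$$\lambda_{k+1}=\min\Big\{\lambda_k,\ \frac{\nu_0(\|w_k-y_k\|^2+\|y_k-z_k\|^2)}{2\mathcal L_k}\Big\}$$
if $\mathcal L_k>0$, and $\lambda_{k+1}=\lambda_k$ otherwise. By Assumption 4, $\{\lambda_k\}$ has a positive limit, so the first line of (5) eventually holds with any $\nu\in(\nu_0,1)$. Define $\mu_k$ in the same way, and let $\eta_k$ be the largest number in $(0,1]$ satisfying the third line.

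We measure the residual by
$$\rho_k=\|w_k-y_k\|+\|y_k-z_k\|+\|Az_k-u_k\|+\|u_k-v_k\|+\|x_{k+1}-w_k\|.$$
The next lemma is the customary extragradient estimate; compare [8,9].

**Lemma 5.** *Suppose that the step sizes are admissible.*

*(i) There is $\kappa\in(0,1]$ such that, for all large $k$ and all $p\in\Omega$,*
$$\|x_{k+1}-p\|^2\le\|w_k-p\|^2-\kappa\rho_k^2.$$

*(ii) If $w_{k_n}\rightharpoonup x^*$ and $\rho_{k_n}\to0$, then $x^*\in\Omega$.*

**Proof.** Let $k$ be large and $q\in C$. Lemma 1 gives
$$\lambda_k[f(w_k,z_k)-f(w_k,y_k)]\ge\langle w_k-y_k,z_k-y_k\rangle,$$
$$\lambda_k[f(y_k,q)-f(y_k,z_k)]\ge\langle w_k-z_k,q-z_k\rangle.$$
Adding these, using (5), and expanding the inner products, we obtain
$$2\lambda_kf(y_k,q)\ge\|z_k-q\|^2-\|w_k-q\|^2+(1-\nu)(\|w_k-y_k\|^2+\|y_k-z_k\|^2).\tag{6}$$
In the same way, for $q'\in Q$,
$$2\mu_kg(u_k,q')\ge\|v_k-q'\|^2-\|Az_k-q'\|^2+(1-\nu)(\|Az_k-u_k\|^2+\|u_k-v_k\|^2).\tag{7}$$

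(i) For $q=p$ and $q'=Ap$, the left-hand sides are nonpositive by pseudomonotonicity. Moreover,
$$\begin{aligned}\|x_{k+1}-p\|^2&\le\|z_k-p\|^2+\eta_k^2\|A^*(v_k-Az_k)\|^2+2\eta_k\langle Az_k-Ap,v_k-Az_k\rangle\\&\le\|z_k-p\|^2+\eta_k(\|v_k-Ap\|^2-\|Az_k-Ap\|^2),\end{aligned}$$
by the third line of (5). Together with (6) and (7), this controls the first four terms of $\rho_k$. The fifth is at most a constant times their sum, since $z_k\in C$ gives $\|x_{k+1}-z_k\|\le\eta_k\|A\|\|v_k-Az_k\|$.

(ii) We have $y_{k_n}\rightharpoonup x^*$ and $u_{k_n}\rightharpoonup Ax^*$, so $x^*\in C$ and $Ax^*\in Q$. Along the subsequence, the right-hand sides of (6) and (7) tend to $0$. Since $\lambda_k$ and $\mu_k$ have positive infima, Assumption 1 yields $f(x^*,q)\ge0$ and $g(Ax^*,q')\ge0$. □

**Theorem 1.** *Suppose that $\Omega\ne\emptyset$, the step sizes are admissible, and $J_k=[-1/\tau_k,\alpha_k]$. Assume that $\{\tau_k\}$ is bounded or $\{\epsilon_k\}$ is nonincreasing. If*
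$$\sum_{k=1}^\infty\tau_k\epsilon_k^2<\infty,\tag{8}$$
*then the sequence $\{x_k\}$ generated by Algorithm 1 converges weakly to a point of $\Omega$. If, in addition, $\theta_k\ge0$ for all large $k$, then $\sum_k\rho_k^2<\infty$.*

**Proof.** Fix $p\in\Omega$ and put
$$\varphi_k=\|x_k-p\|^2,\qquad m_k=\|w_k-p\|^2-\varphi_k,\qquad\Gamma_k=\|w_k-p\|^2-\varphi_{k+1}.$$
Thus $\varphi_{k+1}=\varphi_k+m_k-\Gamma_k$. We consider only indices so large that (4) holds and $\Gamma_k\ge\kappa\rho_k^2$. Write $\theta=\theta_{k+1}$. Expanding $w_{k+1}-p=(1+\theta)(x_{k+1}-p)-\theta(x_k-p)$ gives
$$m_{k+1}=\theta(m_k-\Gamma_k)+\theta(1+\theta)\|\Delta_{k+1}\|^2.\tag{9}$$

With $B_k,b_k$ as in Lemma 4 and $K=8/\kappa$, define
$$P_k=\max\{\tau_km_k,KB_k\},\qquad V_k=\varphi_k+P_k,\qquad G_k=(1-1/\tau_k)P_k+Kb_k.$$
Weighting $m_k$ by $\tau_k$ is in the spirit of [12,13]. The additional floor $KB_k$ will absorb the effect of a long step followed by a small inertial coefficient. Since $m_k^+\le P_k/\tau_k$, we have
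$$(\tau_k-1)m_k^+\le G_k,\qquad KB_{k+1}\le G_k,\qquad\varphi_k+m_k^++G_k\le V_k+Kb_k.\tag{10}$$
We distinguish three cases.

**Case 1.** Suppose that $\theta\ge\alpha_{k+1}/2$. Then
$$\theta(1+\theta)\|\Delta_{k+1}\|^2\le2\epsilon_{k+1}^2/\theta\le4\epsilon_{k+1}^2/\alpha_*.$$
Since $\theta\tau_{k+1}\le\tau_k-1$, relations (9) and (10) give
$$\tau_{k+1}m_{k+1}\le G_k+4\tau_{k+1}\epsilon_{k+1}^2/\alpha_*.$$

**Case 2.** Suppose that $0\le\theta<\alpha_{k+1}/2$. Now $\theta\tau_{k+1}\le(\tau_k-1)/2$, so
$$\tau_{k+1}m_{k+1}\le\tfrac12G_k+2\tau_{k+1}\epsilon_{k+1}\|\Delta_{k+1}\|\le\tfrac12G_k+\tfrac K2B_{k+1}+\tfrac\kappa4\|\Delta_{k+1}\|^2.$$
Using $\|\Delta_{k+1}\|\le\epsilon_k+\rho_k$ and (10), we get
$$\tau_{k+1}m_{k+1}\le G_k+\tfrac12\epsilon_k^2+\tfrac12\Gamma_k.$$

Put $E_k=Kb_k+4\tau_{k+1}\epsilon_{k+1}^2/\alpha_*+\epsilon_k^2/2$. This sequence is summable by (8) and Lemma 4. In Cases 1 and 2, the identity $V_{k+1}=\varphi_k+m_k-\Gamma_k+P_{k+1}$ and (10) yield
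$$V_{k+1}\le V_k-\tfrac12\Gamma_k+E_k.\tag{11}$$

**Case 3.** Suppose that $-1/\tau_{k+1}\le\theta<0$. The last term in (9) is nonpositive, and $|\theta|\tau_{k+1}\le1$. Hence $P_{k+1}\le(\Gamma_k-m_k)^++G_k$, and
$$V_{k+1}\le\varphi_k+(m_k-\Gamma_k)^++G_k\le V_k+E_k.$$

In every case $V_{k+1}\le V_k+E_k$. By Lemma 3, $\{V_k\}$ converges, so $\{x_k\}$ is bounded. By Lemma 4,
$$\tau_k|m_k|\le\tau_k\epsilon_k(2\|x_k-p\|+\epsilon_k)\to0.$$
Therefore $P_k\to0$, and $\{\varphi_k\}$ converges. It follows that $\Gamma_k=\varphi_k+m_k-\varphi_{k+1}\to0$, and so $\rho_k\to0$.

Since $\|w_k-x_k\|\le\epsilon_k\to0$, Lemma 5(ii) shows that all weak cluster points of $\{x_k\}$ lie in $\Omega$. Lemma 2 gives weak convergence. The last assertion follows by summing (11). □

### 3.2. Necessity of the Tolerance Condition

Rotations are a familiar test for the stability of inertial iterations; see, for example, [16]. A rotation alone is not enough here, since a vanishing tolerance may make the oscillation vanish as well. We therefore couple a rotation to a drift along the solution set, with a force quadratic in the amplitude.

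Identify $\mathbb C$ with the Euclidean plane, and let
$$H_1=\mathbb C\times\mathbb R,\qquad C=\mathbb C\times[0,\infty),\qquad H_2=Q=\mathbb C,\qquad A(a,s)=a.$$
Take $\zeta\in\mathbb C$ with $\delta:=\operatorname{Re}\zeta>0$ and $L:=|\zeta|+3\delta<1$. Define
$$F(a,s)=\Big(\zeta a,\ -\frac{\delta\min\{|a|,1\}^2}{1+|s|}\Big),\qquad f(x,y)=\langle F(x),y-x\rangle,\qquad g(u,v)=\frac{|v|^2-|u|^2}2.\tag{12}$$

**Lemma 6.** *The bifunctions (12) are monotone on $C$ and $Q$ and satisfy Assumptions 1–4, with $c_1=c_2=L/2$ and arbitrary $d_1,d_2>0$. Moreover, $\Omega=\{0\}\times[0,\infty)$.*

*Run Algorithm 1 with $\lambda_k=1$, $\eta_k=\eta\in(0,1)$, $\theta_k\ge0$, and $x_0=x_1=(a_1,0)$. Write $x_k=(a_k,s_k)$ and*
$$h_k=s_k-s_{k-1},\quad\omega_k=a_k+\theta_k(a_k-a_{k-1}),\quad T=1-\zeta+\zeta^2,\quad\chi_k=1-\frac{\eta\mu_k}{1+\mu_k}.$$
*Then*
$$a_{k+1}=\chi_kT\omega_k,\qquad h_{k+1}=\theta_kh_k+j_k,\qquad0\le j_k\le\min\{|\omega_k|,1\}^2.\tag{13}$$
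*In particular, $\{s_k\}$ is nondecreasing. If it is bounded, there is $c>0$ with $j_k\ge c\min\{|\omega_k|,1\}^2$ for all $k$.*

**Proof.** For $(a,s),(a',s')\in C$, put $n=\min\{|a|,1\}$, $b=1+s$, and define $n',b'$ likewise. Then
$$\Big(\frac{n'^2}{b'}-\frac{n^2}b\Big)(b-b')=n^2\frac{b'}b+n'^2\frac b{b'}-n^2-n'^2\ge-(n-n')^2\ge-|a-a'|^2.$$
Since $\langle\zeta(a-a'),a-a'\rangle=\delta|a-a'|^2$, the operator $F$ is monotone on $C$. Its second component is $3\delta$-Lipschitz, so $F$ is $L$-Lipschitz on $H_1$. The constants for $f$ follow from
$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle.$$
The corresponding expression for $g$ vanishes. Also $EP(g,Q)=\{0\}$ and $F(0,s)=0$, which identifies $\Omega$.

Let $w_k=(\omega_k,\sigma_k)$, and suppose inductively that $\sigma_k\ge0$. The projections onto $C$ are inactive. Thus $y_k=((1-\zeta)\omega_k,\sigma_k')$ with $\sigma_k\le\sigma_k'\le\sigma_k+1$, and
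$$z_k=(T\omega_k,\sigma_k+j_k),\qquad j_k=\frac{\delta\min\{|1-\zeta||\omega_k|,1\}^2}{1+\sigma_k'}.$$
Furthermore, $u_k=v_k=T\omega_k/(1+\mu_k)$. This gives the recursions in (13), and $\sigma_{k+1}\ge0$. The bounds on $j_k$ follow from $\delta<1/4$, $3/4\le|1-\zeta|\le\sqrt2$, and $\sigma_k\le s_{k+1}$. □

**Theorem 2.** *Let $\{\epsilon_k\}$ be nonincreasing with $\sum_k\tau_k\epsilon_k^2=\infty$, and let $J_k=[0,\alpha_k]$. There are a problem of the form (12), standard step sizes, and a run of Algorithm 1 with $\theta_k\in\{0,\alpha_k\}$ such that $\|x_k\|\to\infty$.*

**Proof.** Fix $k_0\ge2$ such that $\alpha_k\ge\alpha_*$ for $k\ge k_0$. Take $\zeta=\delta+(1-5\delta)i$. As $\delta\to0$ we have $T\to-i$, so we can fix $\delta\in(0,1/5)$ with $|T+i|\le\alpha_*/20$. Let $\eta=9/10$ and
$$\tilde\epsilon_k=\min\{\epsilon_k/13,\ 1/\tau_k\}.$$
This sequence is nonincreasing, and $\sum_k\tau_k\tilde\epsilon_k^2=\infty$. Otherwise, Lemma 4 would give $\tau_k\tilde\epsilon_k\to0$, so that $\tilde\epsilon_k=\epsilon_k/13$ for large $k$, a contradiction.

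Put $n_k=|a_k|$ and $a_1=(10/9)^{k_0-1}$. Call the index $k$ *active* if $k\ge k_0$ and $n_k\le\tilde\epsilon_k$, and *idle* otherwise. Choose
$$(\theta_k,\chi_k)=\begin{cases}\big(\alpha_k,\ n_k/(|T||\omega_k|)\big),&k\text{ active},\\ \big(0,\ 0.9/|T|\big),&k\text{ idle}.\end{cases}$$
Then $n_{k+1}=n_k$ at active indices, $n_{k+1}=0.9\,n_k$ at idle indices, and $n_{k_0}=1$. By induction, $0.9\,\tilde\epsilon_k\le n_k\le1$ for $k\ge k_0$. Hence
$$\sum_k\tau_kn_k^2=\infty.\tag{14}$$

**Step 1: the step sizes are standard.** Let $q_k=a_{k-1}/a_k$. We show by induction that
$$|q_k|\le10/9,\qquad\operatorname{Re}q_k\le2/3\qquad(k\ge2).\tag{15}$$
Note that $|T|/T$ lies within $1/10$ of $i$. If $k$ is idle, then $q_{k+1}=(10/9)|T|/T$ satisfies (15).

If $k$ is active, put $\pi_k=\omega_k/a_k=1+\theta_k(1-q_k)$. By (15),
$$1+\alpha_*/3\le|\pi_k|\le28/9.\tag{16}$$
Also $\pi_k$ lies in the disc with center $1+\theta_k$ and radius $10\theta_k/9$, so
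$$\frac{|\operatorname{Im}\pi_k|}{|\pi_k|}\le\frac{10\theta_k}{9(1+\theta_k)}\le\frac59.$$
Therefore $q_{k+1}=(|T|/T)(|\pi_k|/\pi_k)$ has modulus $1$ and real part at most $5/9+1/10<2/3$. This proves (15).

By (16) and the choice of $T$, all the $\chi_k$ lie in the interval $[1/4,\max\{0.95,(1+\alpha_*/4)^{-1}\}]$. They are realized by
$$\mu_k=\frac{1-\chi_k}{\chi_k-1/10},$$
and these numbers stay in a compact subset of $(0,\infty)$. Since $d_1,d_2$ may be taken arbitrarily small, the step sizes are standard.

**Step 2: the tolerance is respected.** We claim that $h_{k+1}\le10\tau_kn_{k+1}^2$ for all $k\ge1$. At an idle index, $h_{k+1}=j_k\le n_k^2$, which suffices. At an active index, (13), (16) and the induction hypothesis give
$$h_{k+1}\le10(\alpha_k\tau_{k-1}+1)n_k^2\le10\tau_{k-1}n_{k+1}^2.$$
This proves the claim. At an active index we have $\tau_kn_k\le1$, so
$$\|\Delta_k\|\le\tfrac{19}9n_k+10\tau_kn_k^2\le13n_k\le\epsilon_k.$$
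Thus the chosen $\theta_k$ is permitted by Algorithm 1.

**Step 3: the run is unbounded.** Suppose that $\{s_k\}$ is bounded. Then $\sum_kh_k<\infty$. Since $|\omega_k|\ge n_k$, Lemma 6 gives $j_k\ge cn_k^2$ for $k\ge k_0$. In particular, $n_k\to0$.

For $l\ge1$, let $I_l=\{k_l,\dots,k_{l+1}-1\}$ be the set of indices with $n_k=N_l:=0.9^l$. Every index in $I_l$ except the last is active. For $k\in I_l$, put $i_k=\min\{k-k_l+1,\tau_k\}$. We claim that
$$h_k\ge c'N_l^2i_k\quad(k\in I_l),\qquad c'=\frac c{2(D+1)}.$$
For $k=k_l$, this follows from $h_{k_l}=j_{k_l-1}\ge cN_l^2$. If $k,k+1\in I_l$, then $(1-\alpha_k)i_k\le D+1$ by (4), and $i_{k+1}\le i_k+D+1$. Hence
$$h_{k+1}\ge N_l^2(c'\alpha_ki_k+c)\ge c'N_l^2(i_k+D+1)\ge c'N_l^2i_{k+1}.$$
The claim follows. Consequently, the numbers $S_l=N_l^2\sum_{k\in I_l}i_k$ are summable.

Put $t_l=\tau_{k_l}$. For $k\in I_l$,
$$0\le\tau_k-t_l\le\min\{D(k-k_l),\tau_k\}\le(D+1)i_k.\tag{17}$$
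Telescoping the squares, we obtain
$$(t_{l+1}-t_l)^2\le\sum_{k\in I_l}D\big(2(\tau_k-t_l)+D\big)\le3(D+1)^2\sum_{k\in I_l}i_k.$$
It follows that
$$N_{l+1}t_{l+1}\le0.9\,N_lt_l+2(D+1)\sqrt{S_l}.$$
Squaring gives $(N_{l+1}t_{l+1})^2\le0.9(N_lt_l)^2+40(D+1)^2S_l$, so $\sum_lN_l^2t_l^2<\infty$.

If $k\in I_l$ and $k-k_l+1>t_l$, then $\tau_k\le(D+1)(k-k_l+1)$, and hence $\tau_k\le(D+1)i_k$. There are at most $t_l$ other indices in $I_l$, and for them (17) gives $\tau_k\le t_l+(D+1)i_k$. Therefore
$$\sum_{k\in I_l}\tau_kn_k^2\le(D+1)S_l+N_l^2t_l^2.$$
The right-hand side is summable in $l$, contradicting (14). Thus $s_k\to\infty$. □

This construction uses restarts, a variable $\mu_k$, and a step $\lambda_k$ close to the largest standard value. For a constant cap above $1/3$, none of these is needed.

**Theorem 3.** *Let $\alpha\in(1/3,1)$, $\eta\in(0,1)$, and $\lambda,\mu,c_1,c_2,d_1,d_2>0$ be given. There is a monotone problem (2) on $\mathbb R^3\times\mathbb R^2$, with $\|A\|=1$ and $\Omega\ne\emptyset$, that satisfies Assumptions 1–4 with these constants and has the following property. For every nonincreasing $\{\epsilon_k\}$ with $\sum_k\epsilon_k^2=\infty$, Algorithm 1 with constant step sizes $\lambda,\mu,\eta$, with*
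$$\theta_k=\min\{\alpha,\epsilon_k/\|\Delta_k\|\}\qquad(\theta_k=\alpha\text{ if }\Delta_k=0),$$
*and with $x_0=x_1=(1,0,0)$, satisfies $\|x_k\|\to\infty$.*

**Proof.** For small $r>0$, take $\zeta=r^3+ir$ in (12), and choose $\mu'>0$ with $\eta\mu'/(1+\mu')=r^3$. Use the bifunctions $f/\lambda$ and $(\mu'/\mu)g$. They have the prescribed Lipschitz-type constants when $r$ is small. The iterates obey (13) with
$$M:=\chi_kT=1-ir-r^2+O(r^3).$$
All $O$-terms below are uniform in $k$ and in the tolerances.

Let $\Lambda_+=1+O(r)$ and $\Lambda_-=\alpha+O(r)$ be the roots of $\Lambda^2=M((1+\alpha)\Lambda-\alpha)$. With $\xi=\log\Lambda_+$, this equation gives
$$-ir-\tfrac12r^2+O(r^3)=\log M=(1-\alpha)\xi+\tfrac12\alpha(1+\alpha)\xi^2+O(r^3).$$
Thus $\xi=-ir/(1-\alpha)+O(r^2)$, and
$$\operatorname{Re}\xi=\frac{3\alpha-1}{2(1-\alpha)^3}r^2+O(r^3).$$
So $|\Lambda_+|>1$ for small $r$.

The ratios $q_k=a_{k-1}/a_k$ satisfy $q_1=1$ and $1/q_{k+1}=M(1+\theta_k(1-q_k))$. Put $K'=2/(1-\alpha)$. If $|1-q_k|\le K'r$, then, for small $r$,
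$$|1-q_{k+1}|\le(1+\alpha K')r+O(r^2)\le K'r.$$
Hence $q_k=1+O(r)$ for all $k$. The numbers $\ell_k=a_k-\Lambda_-a_{k-1}$ therefore satisfy
$$\ell_k=(1-\alpha+O(r))a_k,\qquad\ell_{k+1}=(1+O(r))\ell_k.$$
Moreover, $\ell_{k+1}=\Lambda_+\ell_k$ whenever $\theta_k=\alpha$. Fix $r$ so small that $|\ell_{k+1}|\ge\alpha^{1/4}|\ell_k|$ for all $k$, and that $|\ell_k|$, $|\omega_k|$ and $|\omega_{k-1}|$ are uniformly comparable.

For $k\ge2$, put $R_k=|\ell_k|/\epsilon_{k-1}$. We always have $R_{k+1}\ge\alpha^{1/4}R_k$. By (13),
$$\|\Delta_k\|\le\epsilon_{k-1}+\|x_k-w_{k-1}\|\le\epsilon_{k-1}+(|M-1|+1)|\omega_{k-1}|.$$
So there is $R_*>0$ such that $R_k\le R_*$ implies $\|\Delta_k\|\le\alpha^{-1/2}\epsilon_{k-1}$. For such $k$, there are two possibilities.

- If $\theta_k=\alpha$, then $R_{k+1}\ge|\Lambda_+|R_k$.
- If $\theta_k<\alpha$, then $\epsilon_k<\alpha\|\Delta_k\|\le\alpha^{1/2}\epsilon_{k-1}$, so $R_{k+1}\ge\alpha^{-1/4}R_k$.

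Thus $R_k\ge\min\{R_2,\alpha^{1/4}R_*\}>0$ for all $k\ge2$. It follows that $|\omega_k|$ is bounded below by a positive multiple of $\epsilon_k$, and so $\sum_k\min\{|\omega_k|,1\}^2=\infty$. By Lemma 6, $s_k\to\infty$. □

### 3.3. Larger Ranges of the Inertial Coefficient

We now show that summable tolerances become necessary when the intervals $J_k$ are too large.

**Theorem 4.** *Let $\{\epsilon_k\}$ be positive and nonincreasing with $\sum_k\epsilon_k=\infty$. Suppose that one of the following holds:*

*(i) $\epsilon_k/\epsilon_{k-1}\in J_k$ for all $k\ge2$;*

*(ii) $J_k=[-\beta,\alpha]$ with $0\le\alpha<1$ and $\alpha+\beta>1$, and $\epsilon_{k+1}/\epsilon_k\to1$.*

*Then there is a problem (2) on $H_1=H_2=\mathbb R$, satisfying Assumptions 1–4 and $\Omega\ne\emptyset$, for which some run of Algorithm 1 with standard step sizes is unbounded.*

**Proof.** Take $Q=\mathbb R$, $g=0$ and $A=I$. Then $x_{k+1}=z_k$.

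(i) Let $C=\mathbb R$ and $f(x,y)=\epsilon_1((-y)^+-(-x)^+)$. This bifunction is monotone, it has arbitrarily small Lipschitz-type constants, and $\Omega=[0,\infty)$. With $\lambda_k=1$ and $x_0=x_1=-\epsilon_1$, we get $x_2=0$ and $\Delta_2=\epsilon_1$. The choice $\theta_k=\epsilon_k/\epsilon_{k-1}$ for $k\ge2$ gives $\Delta_{k+1}=\epsilon_k$. Hence $x_k\to\infty$.

(ii) Since $\beta/(1-\alpha)>1$, there is an integer $N\ge2$ with
$$2c:=\beta(1+\alpha+\dots+\alpha^{N-2})-1>0.$$
Let $\ell\in(0,1)$ be small, depending only on $\alpha,\beta,N$. Put $e_n=\epsilon_{(n+1)N}/(1+\beta)$, and choose $n_0\ge1$ such that $1-e_{n+1}/e_n\le c\ell$ for $n\ge n_0$. Take $S_{n_0}$ large and set $S_{n+1}=S_n+ce_n$. Then $S_n\to\infty$, because $\{\epsilon_k\}$ is nonincreasing and not summable.

Define $F:\mathbb R\to(0,\infty)$ to be constant on $(-\infty,S_{n_0}]$ and affine on each $[S_n,S_{n+1}]$, with $F(S_n)=e_n$. This function is nonincreasing and $\ell$-Lipschitz. Let
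$$C=[0,\infty),\qquad f(x,y)=F(x)(y-x).$$
Since $F>0$, the bifunction $f$ is pseudomonotone and $\Omega=\{0\}$. Its Lipschitz-type constants are $\ell/2$, so the values $\lambda_k\in\{\ell,1\}$ are standard. While the projections are inactive,
$$x_{k+1}=w_k-\lambda_kF(w_k-\lambda_kF(w_k)).$$

For $k\le n_0N$, take $(\theta_k,\lambda_k)=(0,1)$. Since $F$ is bounded, we can choose $x_0=x_1$ so large that $x_{n_0N+1}\ge S_{n_0}$. For each $n\ge n_0$, use at the indices $nN+1,\dots,(n+1)N$ the pairs
$$(\theta_k,\lambda_k)=(0,1),\ (-\beta,\ell),\ (\alpha,\ell),\ \dots,\ (\alpha,\ell).$$
Write $X_n=x_{nN+1}$. Assume inductively that $X_n\ge S_n$, and put $h=F(X_n)\le e_n$.

An induction over the $N$ steps of this cycle shows that all the points involved lie within $C_0h$ of $X_n$, where $C_0$ depends only on $\alpha,\beta,N$. Indeed, the bound $F\le2h$ at the earlier points bounds the next increment by a constant times $h$, and the Lipschitz condition preserves this bound when $C_0\ell\le1$. In particular, $F=(1+O(\ell))h$ at all these points. The projections are inactive if $S_{n_0}\ge C_0\epsilon_1$.

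The $N$ increments of the cycle are therefore
$$-h,\quad\beta h,\quad\alpha\beta h,\quad\dots,\quad\alpha^{N-2}\beta h,$$
each up to an error $O(\ell h)$. For small $\ell$, every inertial term in the cycle has modulus at most $(1+\beta)h\le\epsilon_{(n+1)N}$, so the tolerances are respected. The increments add up to at least $ch$. For $c\ell\le1$, the map $s\mapsto s+cF(s)$ is nondecreasing, and hence
$$X_{n+1}\ge X_n+cF(X_n)\ge S_n+cF(S_n)=S_{n+1}.$$
This completes the induction and shows that $X_n\to\infty$. □

Call a rule $(J_k,\epsilon_k)$ *safe* if every run of Algorithm 1 with admissible step sizes converges weakly to a point of $\Omega$, for every problem satisfying Assumptions 1–4 and $\Omega\ne\emptyset$.

**Corollary 1.** *Let $\{\epsilon_k\}$ be positive and nonincreasing.*

*(i) If $[0,\alpha_k]\subset J_k\subset[-1/\tau_k,\alpha_k]$, then the rule is safe if and only if $\sum_k\tau_k\epsilon_k^2<\infty$.*

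*(ii) Let $J_k=[-\beta,\alpha]$ with $\alpha>0$ and $\beta\ge0$, and let $\epsilon_{k+1}/\epsilon_k\to1$. If $\alpha<1$ and $\alpha+\beta\le1$, the rule is safe if and only if $\sum_k\epsilon_k^2<\infty$. Otherwise, it is safe if and only if $\sum_k\epsilon_k<\infty$.*

**Proof.** Part (i) combines Theorems 1 and 2. Taking $\tau_k=1/(1-\alpha)$ gives the first assertion of (ii).

For the second assertion, necessity follows from Theorem 4(i) if $\alpha\ge1$, and from Theorem 4(ii) if $\alpha<1$. Sufficiency is the argument of [9]. By Lemma 5(i), $\|x_{k+1}-p\|\le\|x_k-p\|+\epsilon_k$ for large $k$ and $p\in\Omega$. So these distances converge, and then $\rho_k\to0$. Lemmas 5(ii) and 2 finish the proof. □

## 4. Examples

The following examples are analytic consequences of Section 3.

**Example 1 (constant cap).** Let $J_k=[0,\alpha]$ with $\alpha\in(0,1)$, and let $\epsilon_k=k^{-p}$ with $p>0$. Theorem 1 of [9] requires $p>1$. By Corollary 1, the rule is safe exactly when $p>1/2$.

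The experiments in [9] use $\alpha=1/2$, constant step sizes, and $p=2$. Theorem 3 shows that with that cap and those step sizes, $p=1/2$ already leads to divergence on a monotone problem.

Since Theorem 1 needs no monotonicity of the tolerances for a constant cap, we may also take $\epsilon_k=|\theta_k|\|\Delta_k\|$. It therefore includes, for this method, the Alvarez–Attouch condition $\sum_k\theta_k\|\Delta_k\|^2<\infty$ with $0\le\theta_k\le\alpha$.

**Example 2 (Nesterov-type caps).** Let
$$J_k=\Big[0,\frac{k-1}{k+\gamma-1}\Big].$$
For $\gamma>1$, the cap equals $\alpha_k$ with $\tau_k=(k+\gamma-1)/(\gamma-1)$. Hence a nonincreasing tolerance is safe exactly when
$$\sum_kk\epsilon_k^2<\infty.$$
The same criterion holds for the FISTA sequence $\tau_0=1$, $\tau_{k+1}=(1+\sqrt{1+4\tau_k^2})/2$. Every nonincreasing summable tolerance satisfies it, and so does the nonsummable tolerance $\epsilon_k=1/(k\log(k+1))$.

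For $0<\gamma\le1$, this last tolerance is not safe. Indeed, $\epsilon_k/\epsilon_{k-1}\le(k-1)/k$, so Theorem 4(i) applies. The restriction $\gamma>1$ is therefore sharp.

**Example 3 (intermediate caps).** Let $\tau_k=(k+1)^r$ with $0<r<1$, so that $1-\alpha_k\sim k^{-r}$. With $J_k=[0,\alpha_k]$, the tolerance $\epsilon_k=k^{-p}$, $p>0$, is safe exactly when $p>(1+r)/2$. This interpolates between Examples 1 and 2.

## 5. Conclusions

For caps generated by (3) and nonincreasing tolerances, the condition $\sum_k\tau_k\epsilon_k^2<\infty$ characterizes guaranteed weak convergence of the inertial extragradient method for split pseudomonotone equilibrium problems. It replaces the summability hypothesis of [9, Theorem 1], and it permits Nesterov-type coefficients, negative coefficients down to $-1/\tau_k$, and adaptive step sizes.

The necessity statements concern the worst case over problems and parameters. They are compatible with results such as [14–16], where small inertia needs no tolerance. We have not treated the Mann-type variant of [9]. We also leave open the exact criterion for nonmonotone tolerances, and whether the threshold $\alpha+\beta=1$ can be improved for monotone bifunctions.
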